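# Global Optimization of Kernel Test Locations in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive independence test NFSIC learns Gaussian features by maximizing a non-convex power criterion. We study when this problem can be solved. Under the exponential time hypothesis, the objective as originally posed has no constant-factor approximation in polynomial time. The obstacle is its ridge term, which keeps the test locations near the data. We make the ridge invariant to the scale of each feature, which can only increase the criterion. A random search then attains a fraction $1-o(1)$ of the global optimum in time $n^{1+o(1)}d$, for $n$ arbitrary points in any dimension $d$. The optimum is taken over features with mean square at least $e^{-L}$, where $L=o(\sqrt{\log n})$, and the exponent $1/2$ is sharp. For larger $L$, an approximation factor $R$ costs $\exp(O(L^2/\log R+L))$ times a polynomial. We obtain a polynomial-time independence test with finite-sample level and no data splitting. It needs only $n^{\delta}$ times the sample size prescribed by the best feature, for any $\delta>0$. Its trade-off between time and power matches a statistical query lower bound.

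## 1 Introduction

We study the computational problem at the centre of adaptive kernel tests of independence: finding features of $X$ and of $Y$ whose covariance is large relative to its standard error. The Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al., 2005) avoids this problem by summing over all features of a fixed kernel. The Normalized Finite Set Independence Criterion (NFSIC) of Jitkrittum et al. (2016a) uses only $J$ pairs of Gaussian features, and tunes their locations and widths by gradient ascent. It builds on the two-sample tests of Chwialkowski et al. (2015) and Jitkrittum et al. (2016b). Its authors observe that the objective is non-convex, and report good results in thousands of dimensions. Whether the best features can be found efficiently is left open.

Most theory for learned tests is statistical. Jitkrittum et al. (2016b), Liu et al. (2020) and Xu et al. (2024) prove uniform convergence of empirical power criteria, which justifies a global maximizer once it has been found. Other work restricts the search to bandwidths (Albert et al., 2022), or accelerates a fixed-kernel test in low dimension (Choi et al., 2026). The closest algorithmic results concern different objectives. Wang et al. (2023) select variables for kernel tests. Lee et al. (2021) approximate the mode of a Gaussian density estimate, where the weights are positive and there is no normalization. The NFSIC objective is a ratio whose numerator may be polynomially small through cancellation. We know of no earlier guarantee for it with a cost polynomial in $n$ and $d$.

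Our method perturbs a data point by Gaussian noise of a fixed size *in every coordinate*, and narrows the bandwidth slightly. In high dimension the resulting location is far from all the data and from the optimal location. Nevertheless, if the noise were centred at the optimum, the rescaled feature would be an unbiased estimate of the optimal feature. Recentring a Gaussian has a cost that does not depend on the dimension, so independent repetitions succeed. Three lower bounds complete the picture. They show that leaving the data is necessary, that the class of competing features is essentially maximal, and that the trade-off between time and power is optimal for statistical query algorithms.

Several ingredients come from elsewhere. The unbiasedness identity underlies positive random features (Choromanski et al., 2021). Recentring Gaussian noise is standard in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The link between noise and ridge penalties goes back to Bishop (1995). Our query bound uses the pairwise correlation method (Feldman et al., 2017).

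## 2 Power Criteria and Their Optimization

We first describe the objective and show that it is intractable as posed. We then give the search algorithm and the test built on it.

### 2.1 The NFSIC Objective

Let $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $d=d_x+d_y$. Write $P=P_{xy}$, $Q=P_xP_y$ and $\bar P=(P+Q)/2$. We use $Pf$ for an expectation, $|\cdot|$ for the Euclidean norm, and $\|f\|^2:=\bar Pf^2$. A parameter $\theta=(\sigma_x,\sigma_y,\{(v_j,w_j)\}_{j=1}^J)$ defines the features
$$f_j(x,y)=k(x,v_j)\,l(y,w_j)=\exp\Big(-\frac{|x-v_j|^2}{2\sigma_x^2}\Big)\exp\Big(-\frac{|y-w_j|^2}{2\sigma_y^2}\Big).$$
Put $\tilde f(x,y):=f(x,y)-\mathbb Ef(x,Y)-\mathbb Ef(X,y)$, and
$$u(f):=Pf-Qf,\qquad \Sigma(f,g):=\mathrm{cov}_P[\tilde f,\tilde g].$$
Let $\mathbf u=(u(f_j))_j$ and $\boldsymbol\Sigma=(\Sigma(f_i,f_j))_{ij}$. Jitkrittum et al. (2016a) seek a large value of $\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$, and to this end maximize
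$$\lambda^{\mathrm{abs}}_\gamma(\theta):=\mathbf u^\top(\boldsymbol\Sigma+\gamma\mathbf I)^{-1}\mathbf u .$$
When $P_{xy}$ is the empirical distribution of $n$ points, this is their statistic up to a factor depending only on $n$. We take $\gamma\in(0,1]$.

By Jensen's inequality, $\Sigma(f,f)\le3(Pf^2+2Qf^2)\le12\|f\|^2$. Our upper bounds use nothing else about the problem.

**Assumption A.** $P$ and $Q$ are probability measures on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and $u(f)=Pf-Qf$. The form $\Sigma$ is bilinear and symmetric on $L^2(\bar P)$, with $0\le\Sigma(f,f)\le12\|f\|^2$.

Note that $|u(f)|\le2\|f\|$.

**Definition 1 (Depth).** The depth of $\theta$ is $\max_j\log(1/\|f_j\|^2)$.

Jensen's inequality gives
$$\mathrm{depth}(\theta)\le\max_j\mathbb E\big[|X-v_j|^2/\sigma_x^2+|Y-w_j|^2/\sigma_y^2\big].\tag{1}$$
The depth is therefore bounded, in every dimension, when the bandwidths are comparable to the root mean square distance between the locations and the data. Narrower features are deeper. For $J=1$, every $\theta$ with $n\lambda_\gamma^{\mathrm{abs}}\ge1$ has $\|f_1\|^2\ge\gamma/(4n)$, and hence depth $O(\log n)$ for fixed $\gamma$.

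**Definition 2 (Scale-free criterion).** With $\mathbf M:=\mathrm{diag}(\|f_j\|^2)_j$, let
$$\lambda_\gamma(\theta):=\mathbf u^\top(\boldsymbol\Sigma+\gamma\mathbf M)^{-1}\mathbf u=\max_{\mathbf c\ne0}\frac{(\mathbf c^\top\mathbf u)^2}{\mathbf c^\top(\boldsymbol\Sigma+\gamma\mathbf M)\mathbf c}.$$
For $L\ge1$, let $\lambda_L^*$ be the supremum of $\lambda_\gamma(\theta)$ over all $\theta$ of depth at most $L$ whose bandwidths lie in a given interval $[\sigma_l,\sigma_u]$.

Multiplying a feature by a positive constant does not change $\lambda_\gamma$. Since $\mathbf M\preceq\mathbf I$,
$$\lambda_\gamma^{\mathrm{abs}}\le\lambda_\gamma\le\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u,$$
where the second inequality applies whenever $\boldsymbol\Sigma$ is invertible. Thus $\lambda_\gamma$ is the closer of the two to the quantity of interest. On $n$ points it costs $O(J^3+J^2n+Jnd)$ operations, as NFSIC does. We count real arithmetic, exponentials and Gaussian draws as single operations.

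Below, ETH denotes the exponential time hypothesis for randomized algorithms.

**Theorem 3 (Staying near the data is hard).** *Assume ETH. Let $J=1$, and fix $\gamma$ and $R\ge1$. No polynomial-time algorithm returns, for every data set, a parameter $\hat\theta$ with*
$$\lambda_\gamma^{\mathrm{abs}}(\hat\theta)\ge R^{-1}\sup\{\lambda_\gamma^{\mathrm{abs}}(\theta):\mathrm{depth}(\theta)\le10\}.$$
*The same holds for $\lambda_\gamma$ if the depth of $\hat\theta$ must be bounded by a constant.*

The proof is in Appendix D. It tells us to use the scale-free criterion and to allow deep features in the output.

### 2.2 Random Search and Adaptive Test

**Definition 4 (Random candidate).** Fix $(\sigma_x,\sigma_y)$ and a noise level $\tau>0$. Independently for $j=1,\dots,J$, draw an anchor $(a_j^x,a_j^y)\sim\bar P$ and standard Gaussian vectors $\xi_j^x,\xi_j^y$. The candidate has bandwidths $(\sigma_x,\sigma_y)/\sqrt{1+\tau}$ and locations
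$$\hat v_j=a_j^x+\frac{\sqrt\tau}{1+\tau}\,\sigma_x\xi_j^x,\qquad\hat w_j=a_j^y+\frac{\sqrt\tau}{1+\tau}\,\sigma_y\xi_j^y .$$

**Theorem 5 (A random candidate competes with the optimum).** *Let Assumption A hold, and let $L\ge1$, $\tau\in(0,1/6]$ and $\epsilon\in(0,1)$. Let $\theta$ have bandwidths $(\sigma_x,\sigma_y)$, depth at most $L$, and $\lambda:=\lambda_\gamma(\theta)>0$. Put $\gamma':=\gamma+13(e^{6\tau L}-1)$. Then a random candidate $\hat\theta$ satisfies*
$$\lambda_\gamma(\hat\theta)\ge(1-\epsilon)\,\lambda_{\gamma'}(\theta)\ge(1-\epsilon)\frac{\gamma}{\gamma'}\,\lambda$$
*with probability at least*
$$p:=\epsilon^4\,e^{-5JL/\tau}\Big(1+\frac4{\gamma\lambda}\Big)^{-5/\log(1/(2\tau))}.$$

*Proof (sketch).* Recentre the noise at $\theta$. The features become unbiased, and their extra variance is absorbed by raising $\gamma$ to $\gamma'$. Hypercontractivity and a power series expansion in $\tau$ bound the kurtosis of the numerator, so a second moment argument applies. Undoing the recentring costs a factor $e^{-O(JL/\tau)}$. The full proof is in Appendix A. ∎

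The dimension does not appear in $p$. Moreover, the exponent of $1/\lambda$ tends to zero with $\tau$, which permits almost linear time even when $\lambda$ is of order $1/n$. The two bandwidths can be searched on a small grid.

**Proposition 6 (A small grid of bandwidths suffices).** *Take $\theta$, $L$ and $\lambda$ as in Theorem 5, and $\epsilon\le1/8$. Let $\eta:=\epsilon^2\gamma/(26JL)$, and let $q\ge1$ be an integer with $4^q\ge Je^L/(\gamma\lambda\epsilon^2)$. Consider any square grid of mesh $\epsilon\eta/(4q^2)$ in $(\log\sigma_x^2,\log\sigma_y^2)$. It contains bandwidths, within a factor two of those of $\theta$, at which the same locations have depth at most $L$ and criterion at least $(1-8\epsilon)\lambda$.*

**Random Search.** Draw independent candidates at each grid point, $T$ in total, and return the one with the largest $\lambda_\gamma$. The following is our main result. It is proved, together with Proposition 6, in Appendix B.

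**Theorem 7 (Global optimization).** *Let Assumption A hold, and fix $J$ and $\gamma$. Suppose that $\sigma_u/\sigma_l\le n$ and $\lambda_L^*\ge1/n$. For suitable choices of $\tau$, $T$ and the grid, which do not depend on $P$, $Q$ or $d$, each of the following holds with probability at least $1-1/n$.*

1. *If $L=o(\sqrt{\log n})$, then $\lambda_\gamma(\hat\theta)\ge(1-o(1))\lambda_L^*$ with $T=n^{o(1)}$.*
2. *For any $L\ge1$ and $R\ge2$, we have $\lambda_\gamma(\hat\theta)\ge\lambda_L^*/R$ with*
$$\log T=O\big(L^2/\log R+L+\log n\big).$$

*On a sample of size $n$ the running time is $O(Tnd)$.*

The condition $\lambda_L^*\ge1/n$ excludes only the case in which the optimal statistic $n\lambda_L^*$ is below one. The returned locations lie about $\sqrt{\tau d}$ bandwidths from their anchors. The features should therefore be evaluated in the log domain and rescaled, and interpreted through the weights they put on the observations.

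**A Test Without Splitting.** Let $n$ be even, and let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample from $P_{xy}$. Let $P^\circ$ be its empirical distribution. Let $Q^\circ$ be the empirical distribution after exchanging $y_{2i-1}$ and $y_{2i}$ for every $i$. Run the search of Theorem 7(2) on $(P^\circ,Q^\circ)$ with $J=1$, $\Sigma=0$, $\gamma=1$, depth $4L$ and factor $R$. Call the value found $\hat\lambda$, and reject independence if
$$n\hat\lambda>16\log(2T/\alpha).$$

**Theorem 8 (Level and power).** *The test has level at most $\alpha$ for every $n$ and all marginals. Let $\beta\in(0,1)$. Its power is at least $1-\beta-1/n$ whenever some feature $f$, of depth at most $L$ and with bandwidths in $[\sigma_l,\sigma_u]$, satisfies*
$$n\,\frac{u(f)^2}{\|f\|^2}>\frac{256\,R}{\beta}\log\frac{2T}{\alpha}.$$
*Here $u$, the norm and the depth refer to the population.*

The proof is in Appendix C. Take $L=O(\log n)$ and $R=n^{\delta/2}$, with $\delta\in(0,1)$. The test then runs in time $n^{O(1/\delta)}d$. For large $n$, it detects every dependence for which some such feature has $nu(f)^2/\|f\|^2\ge n^\delta$. Even a test that knows $f$ needs this quantity to be bounded below in the worst case (Appendix F). Using one feature loses little, since $\max_ju(f_j)^2/\|f_j\|^2\ge\gamma\lambda_\gamma(\theta)/J$.

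## 3 Lower Bounds

We now show that the dependence on $L$ and $R$ in Theorem 7 is essentially optimal. The first bound concerns all algorithms.

**Theorem 9 (The threshold $\sqrt{\log n}$ is sharp).** *Assume ETH. Let $J=1$, and fix $\gamma$, $R\ge1$ and $c\in(0,1)$. No algorithm with running time $\exp(L^{2-c})\,\mathrm{poly}(n,d)$ returns, for every data set, a parameter with $\lambda_\gamma(\hat\theta)\ge\lambda_L^*/R$. This holds even if $\hat\theta$ may have any depth and any bandwidths. For $L=(\log n)^{1/2+c}$, no polynomial-time algorithm does so.*

The second bound is unconditional, and applies also to tests that do not use Gaussian features. A *query algorithm at sample size $n$* adaptively submits functions $g$. For each it receives an arbitrary value within $\sqrt{\mathrm{var}_P(g)/n}$ of $Pg$. This models methods, gradient ascent among them, that rely on averages only up to their standard error.

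**Theorem 10 (The trade-off is optimal).** *There are absolute constants $c,C>0$ with the following property. Let $L\ge C$ and $2\le R\le e^{cL}$. There exist $\lambda=e^{-\Theta(L)}$, a product distribution $P_0$, and a finite family of distributions with the same marginals, each having a feature of depth at most $L$ with $u(f)^2/\|f\|^2\ge\lambda$. For $2\le n\le R/\lambda$:*

1. *A query algorithm that distinguishes $P_0$ from every member of the family, with error probability at most $1/3$, makes at least $\exp(cL^2/\log R)$ queries.*
2. *For every fixed nonzero kernel centred under $P_0$, there is a member of the family under which the mean of the associated U-statistic is below its null standard deviation.*

The proofs are in Appendices E and F. By the first claim, a query algorithm needs $n^{\Omega(1/\delta)}$ queries to match the guarantee stated after Theorem 8. By the second claim with $R=e^{cL}$, every fixed kernel loses a fixed power of $1/\lambda$ in signal-to-noise ratio. Our test loses an arbitrarily small power.

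These results concern asymptotic complexity, and we report no experiments. The constants in Theorem 7 are exponential in $J/\gamma$, and we have not shown that this dependence is necessary.

## References

M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 2022.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.

K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.

K. Chwialkowski, A. Ramdas, D. Sejdinovic, and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NIPS*, 2015.

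V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

W. Jitkrittum, Z. Szabó, and A. Gretton. An adaptive test of independence with analytic kernel embeddings. arXiv:1610.04782, 2016a.

W. Jitkrittum, Z. Szabó, K. Chwialkowski, and A. Gretton. Interpretable distribution features with maximum testing power. *NIPS*, 2016b.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.

J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding an approximate mode of a kernel density estimate. *ESA*, 2021.

F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

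D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 2010.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

J. Wang, S. S. Dey, and Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415, 2023.

N. Xu, F. Liu, and D. J. Sutherland. Learning representations for independence testing. arXiv:2409.06890, 2024.

---

# Supplementary Material

## A Proof of Theorem 5

**Overview of the proof.** We first find good anchors. We then analyse the candidate with its noise recentred at $\theta$, and finally undo the recentring.

### A.1 Notation

Rescale so that $\sigma_x=\sigma_y=1$. Write $z=(x,y)$ and $t_j=(v_j,w_j)$, so that $f_j(z)=e^{-|z-t_j|^2/2}$. Let $M_j:=\|f_j\|^2\ge e^{-L}$. Put $\lambda':=\lambda_{\gamma'}(\theta)$ and $\mathbf c:=(\boldsymbol\Sigma+\gamma'\mathbf M)^{-1}\mathbf u$. Then
$$\mathbf c^\top\mathbf u=\mathbf c^\top(\boldsymbol\Sigma+\gamma'\mathbf M)\mathbf c=\lambda',\qquad\gamma'\lambda'\ge\gamma\lambda.\tag{2}$$
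The last inequality follows from $\boldsymbol\Sigma+\gamma'\mathbf M\preceq(\gamma'/\gamma)(\boldsymbol\Sigma+\gamma\mathbf M)$. It is the second inequality of the theorem.

Let $a_j$ be the $j$th anchor. The $j$th feature of the candidate is a positive multiple of
$$\exp\Big(-\frac{1+\tau}2|z-a_j|^2+\langle\omega_j,z-a_j\rangle\Big),\qquad\omega_j\sim\mathcal N(0,\tau\mathbf I).\tag{3}$$

### A.2 Proof

**Good anchors.** Since $f_j^2\le1$, we have $\bar P(f_j^2\ge M_j/2)\ge M_j/2\ge e^{-2L}$. Hence, with probability at least $e^{-2JL}$,
$$|a_j-t_j|^2\le2L\quad\text{for all }j.$$
Fix such anchors. Then $|z-a_j|^2\le2|z-t_j|^2+4L$. For $s\in[0,1/2]$, Jensen's inequality gives
$$\bar P\big[f_j^2e^{s|z-a_j|^2}\big]\le e^{4sL}\bar Pf_j^{2(1-2s)}\le e^{4sL}M_j^{1-2s}\le e^{6sL}M_j.\tag{4}$$

**Recentring.** Let $\xi_1,\dots,\xi_J$ be independent standard Gaussian vectors, and define
$$g_{j,s}(z):=f_j(z)\exp\Big(\sqrt s\,\langle\xi_j,z-a_j\rangle-\frac s2|z-a_j|^2\Big).$$
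Expanding $|z-t_j|^2$ around $a_j$ shows that $g_{j,\tau}$ is a positive multiple of (3) at $\omega_j=t_j-a_j+\sqrt\tau\,\xi_j$. Below, $\mathbb E$ and $\mathbb P$ refer to the $\xi_j$. We have $\mathbb Eg_{j,s}(z)=f_j(z)$ and $\mathbb Eg_{j,s}(z)^2=f_j(z)^2e^{s|z-a_j|^2}$. By (4),
$$\mathbb E\|g_{j,s}-f_j\|^2\le(e^{6sL}-1)M_j.\tag{5}$$

Set $G_s:=\sum_jc_jg_{j,s}$, and
$$U_s:=u(G_s),\qquad S:=\Sigma(G_\tau,G_\tau)+\gamma\sum_jc_j^2\|g_{j,\tau}\|^2 .$$
By scale invariance, the recentred candidate has criterion at least $U_\tau^2/S$.

**Bounding the denominator.** The errors $g_{j,\tau}-f_j$ are independent and centred, so all cross terms vanish in expectation. By Assumption A, (5) and (2),
$$\mathbb ES\le\mathbf c^\top(\boldsymbol\Sigma+\gamma\mathbf M)\mathbf c+(12+\gamma)(e^{6\tau L}-1)\,\mathbf c^\top\mathbf M\mathbf c\le\lambda'.$$
Let $\phi(s):=\mathbb EU_s^2$. As $\mathbb EU_s=\lambda'$, we have $\phi(s)\ge\lambda'^2$. Let $A$ be the event $U_\tau^2>(1-\epsilon)\lambda'S$. Then
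$$\epsilon\,\phi(\tau)\le\mathbb E\big[U_\tau^2-(1-\epsilon)\lambda'S\big]\le\mathbb E[U_\tau^21_A]\le\sqrt{\mathbb EU_\tau^4\;\mathbb P(A)}.\tag{6}$$

**Bounding the fourth moment.** By independence, the bound $|u(f)|\le2\|f\|$, (5) and (2),
$$\phi(1/2)\le\lambda'^2+4e^{3L}\,\mathbf c^\top\mathbf M\mathbf c\le\lambda'^2\Big(1+\frac{4e^{3L}}{\gamma'\lambda'}\Big)\le\lambda'^2H,\qquad H:=e^{3L}\Big(1+\frac4{\gamma\lambda}\Big).$$
Let $\mathrm O_\rho$ be the Ornstein-Uhlenbeck operator of Lemma 12, acting on $(\xi_1,\dots,\xi_J)$. It maps $e^{\langle h,\xi\rangle-|h|^2/2}$ to the same expression with $\rho h$ in place of $h$. By Fubini's theorem, $\mathrm O_\rho U_s=U_{\rho^2s}$. Lemma 12 now has two consequences.

First, $\mathbb EU_\tau^4\le\phi(3\tau)^2$.

Second, $U_s=\mathrm O_{\sqrt{2s}}U_{1/2}$, so $\phi$ is a power series with nonnegative coefficients on $[0,1/2]$. By Hölder's inequality, $\log\phi$ is convex in $\log s$. With $\vartheta:=\log3/\log(1/(2\tau))\le1$, we obtain
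$$\phi(3\tau)\le\phi(\tau)^{1-\vartheta}\phi(1/2)^{\vartheta}\le\phi(\tau)H^{\vartheta}.$$
Substituting in (6) gives $\mathbb P(A)\ge\epsilon^2H^{-2\vartheta}$.

**Undoing the recentring.** Regard $A$ as a set of values of $(\omega_j)_j$. Let $\nu_0$ be their actual law in (3), and $\nu_1$ the recentred law. By the Cauchy-Schwarz inequality,
$$\nu_1(A)^2\le\nu_0(A)\int\Big(\frac{d\nu_1}{d\nu_0}\Big)^2d\nu_0=\nu_0(A)\,e^{\sum_j|t_j-a_j|^2/\tau}\le\nu_0(A)\,e^{2JL/\tau}.$$
Including the choice of anchors, the success probability is at least $e^{-2JL}e^{-2JL/\tau}\epsilon^4H^{-4\vartheta}$. This is at least $p$, because $2JL+12L\le3JL/\tau$ and $4\log3\le5$. ∎

## B Proofs of Proposition 6 and Theorem 7

### B.1 Proposition 6

For $b\in[0,\eta]^2$, let $f_{j,b}:=k(\cdot,v_j)^{1-b_1}\,l(\cdot,w_j)^{1-b_2}$. These are the features with squared bandwidths $\sigma_x^2/(1-b_1)$ and $\sigma_y^2/(1-b_2)$. Since $f_j\le f_{j,b}\le f_j^{1-\eta}$, their depth is at most $L$, and
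$$\|f_{j,b}-f_j\|^2\le\bar Pf_j^{2(1-\eta)}-M_j\le(e^{\eta L}-1)M_j\le2\eta LM_j.$$
In this proof take $\mathbf c:=(\boldsymbol\Sigma+\gamma\mathbf M)^{-1}\mathbf u$, so that $\mathbf c^\top\mathbf M\mathbf c\le\lambda/\gamma$.

**The denominator.** Define a seminorm on $J$-tuples of functions by
$$N(g)^2:=\Sigma\Big(\sum_jc_jg_j,\sum_jc_jg_j\Big)+\gamma\sum_jc_j^2\|g_j\|^2\le13J\sum_jc_j^2\|g_j\|^2.$$
Then $N(f)^2=\lambda$ and $N(f_b-f)^2\le26J\eta L\lambda/\gamma=\epsilon^2\lambda$. Hence $N(f_b)^2\le(1+\epsilon)^2\lambda$.

**The numerator.** Let $U(b):=\sum_jc_ju(f_{j,b})$, so that $U(0)=\lambda$. For $\kappa\in(0,1]$,
$$\kappa^{1-t}=\sum_{i\ge0}\frac{\kappa\log^i(1/\kappa)}{i!}\,t^i,$$
and the coefficients are nonnegative with sum one. Truncating both factors of $f_{j,b}$ at degree $q$ therefore leaves a remainder in $[0,2\eta^{q+1}]\subset[0,2^{-q}]$. Also $\sum_j|c_j|\le\sqrt{Je^L\lambda/\gamma}$. By the choice of $q$, the function $U$ is within $\epsilon\lambda$ on $[0,\eta]^2$ of a polynomial $\pi$ of degree at most $q$ in each variable.

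Let $\pi^*\ge(1-\epsilon)\lambda$ be the maximum of $|\pi|$ on this square. By Lemma 13, both partial derivatives of $\pi$ are at most $2q^2\pi^*/\eta$ in absolute value. Take a subsquare of side $\epsilon\eta/(4q^2)$ containing a maximizer. On it, $|\pi|\ge(1-\epsilon)\pi^*$, and so $|U|\ge(1-3\epsilon)\lambda$. The criterion there is at least
$$\frac{(1-3\epsilon)^2}{(1+\epsilon)^2}\,\lambda\ge(1-8\epsilon)\lambda.$$
The map $t\mapsto-\log(1-t)$ expands lengths, so the grid meets the image of this subsquare. ∎

### B.2 Theorem 7

Choose an admissible $\theta$ with $\lambda_\gamma(\theta)\ge(1-\epsilon)\lambda_L^*$. Apply Proposition 6, and then Theorem 5 at the resulting grid point. For $\epsilon\le1/40$, both apply with a criterion of at least $1/(2n)$, and we compute $q$ and $p$ from this lower bound. The grid has $\mathrm{poly}(L,\log n,1/\epsilon)$ points. Draw $\lceil p^{-1}\log n\rceil$ candidates at each. With probability at least $1-1/n$,
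$$\lambda_\gamma(\hat\theta)\ge(1-10\epsilon)\frac\gamma{\gamma'}\,\lambda_L^*.$$

For the first claim, take $\tau=(\log n)^{-1/2}$ and $\epsilon=1/\log n$. Then $\gamma'/\gamma=1+O(\tau L)=1+o(1)$, and
$$\log T=O\big(L\sqrt{\log n}+\log n/\log\log n\big)=o(\log n).$$

For the second claim, take $\epsilon=1/40$ and $6\tau L=\min\{L,\log(1+\gamma R/52)\}$. Then $\gamma'/\gamma\le1+R/4\le3R/4$, which gives the factor $R$. Since $L/\tau=O(L+L^2/\log R)$, the bound on $T$ follows. ∎

## C Proof of Theorem 8

Write $u^\circ(f)$ and $M^\circ(f)$ for the mean difference and the squared norm defined by $(P^\circ,Q^\circ)$. For the $i$th pair of observations $(x,y),(x',y')$, let
$$h_i:=f(x,y)+f(x',y')-f(x,y')-f(x',y).$$
Then $u^\circ=n^{-1}\sum_{i\le n/2}h_i$ and $\sum_ih_i^2\le8nM^\circ$. The criterion being searched is $(u^\circ)^2/M^\circ$.

**Level.** Under independence, exchanging $y$ and $y'$ in each pair independently with probability $1/2$ preserves the law of the sample. It leaves $(P^\circ+Q^\circ)/2$ unchanged, and hence also the law of the candidates. It multiplies the $h_i$ by independent random signs. By Hoeffding's inequality, each candidate satisfies $n(u^\circ)^2/M^\circ>t$ with probability at most $2e^{-t/16}$. A union bound over the $T$ candidates gives level $\alpha$.

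**Power.** Let $f$ be the feature in the statement, with $u=u(f)$ and $M=\|f\|^2$. The hypothesis implies $nu^2/M\ge128/\beta$. The estimates $u^\circ$ and $M^\circ$ are unbiased, with variances at most $8M/n$ and $2M/n$. By the inequalities of Chebyshev and Markov, with probability at least $1-\beta/2$,
$$|u^\circ|\ge|u|/2\quad\text{and}\quad M^\circ\le4M/\beta.$$
On this event, $(u^\circ)^2/M^\circ\ge\beta u^2/(16M)\ge1/n$.

It remains to control the empirical depth. If $nM\ge32/\beta$, then $M^\circ\ge M/2$ outside a further event of probability $\beta/4$. Otherwise $u^2\ge4M^2$, and $M^\circ\ge(u^\circ)^2/4\ge M^2/4$. In both cases the empirical depth of $f$ is at most $4L$.

Apply Theorem 7(2) conditionally on the sample. With conditional probability at least $1-1/n$,
$$n\hat\lambda\ge\frac{n\beta u^2}{16MR}>16\log\frac{2T}\alpha.\qquad∎$$

## D Proof of Theorem 3

Given a matrix $\mathbf A$ with rows $A_r\in\mathbb R^D$, define the four-linear form
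$$\Psi(w_1,\dots,w_4):=\sum_r\prod_{m=1}^4\langle A_r,w_m\rangle.$$
Let $\|\Psi\|$ be its maximum over unit vectors. By Hölder's inequality, $\|\Psi\|=\|\mathbf A\|_{2\to4}^4$. Scale $\Psi$ so that its largest entry has absolute value one, which gives $\|\Psi\|\ge1$. Round its entries to multiples of $1/(10D^2)$. This changes $\|\Psi\|$ by at most $1/10$. By Lemma 14, it suffices to approximate the norm of the rounded form within a constant factor.

**The data set.** Draw indices $i_1,\dots,i_4$ and signs $s_1,\dots,s_4$ independently and uniformly. Let $X=(s_1e_{i_1},\dots,s_4e_{i_4})\in\mathbb R^{4D}$, and let $Y\in\{\pm1\}$ satisfy
$$\mathbb E[Y\mid X]=\Psi_{i_1i_2i_3i_4}\,s_1s_2s_3s_4.$$
This is the empirical distribution of $320D^6$ points, and $Y$ is uniform. Write $\omega=v/\sigma_x^2=(\omega_1,\dots,\omega_4)$. Since $|X|^2=4$,
$$\mathbb E[Yk(X,v)]=D^{-4}\,e^{-(4+|v|^2)/(2\sigma_x^2)}\,\Psi(\sinh\omega_1,\dots,\sinh\omega_4),\tag{7}$$
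where $\sinh$ acts on each coordinate.

**An upper bound for every parameter.** The series of $\sinh^2t$ in powers of $t^2$ has nonnegative coefficients and no constant term. Hence $|\sinh\omega_m|\le\sinh|\omega_m|$, and $\prod_m|\sinh\omega_m|\le e^{2|\omega|}$. Also $(4+|v|^2)/(2\sigma_x^2)\ge2|\omega|$. Thus (7) is at most $D^{-4}\|\Psi\|$ in absolute value. By Lemma 11,
$$\lambda_\gamma^{\mathrm{abs}}(\theta)\le D^{-8}\|\Psi\|^2/\gamma\quad\text{for all }\theta.$$

**A good parameter.** Take $\sigma_x=\sigma_y=1$ and $w=1$. Choose $v=\omega$ so that the vectors $\sinh\omega_m$ are unit maximizers of $\Psi$. Then $|v|^2\le4$, and the depth is at most $10$ by (1). By (7), Lemma 11 and $\Sigma(f,f)+\gamma\le13$,
$$\lambda_\gamma^{\mathrm{abs}}\ge e^{-8}D^{-8}\|\Psi\|^2/78.$$

The objective at any $R$-approximate solution therefore determines $\|\Psi\|$ within a constant factor. This proves the first claim. For a parameter of depth at most $L'$, we have $\lambda_\gamma^{\mathrm{abs}}\le\lambda_\gamma\le e^{L'}\lambda_\gamma^{\mathrm{abs}}$, which gives the second. ∎

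## E Proof of Theorem 9

Take a system of equations $\prod_{i\in C}z_i=b_C$ as in Lemma 15. Fix an integer $m$ with $1.5^m>78R/\gamma$.

**The data set.** Choose a uniform equation $C$ and uniform signs $(s_i)_{i\in C}$. Put $X'=\sum_{i\in C}s_ie_i\in\mathbb R^D$ and $Y'=b_C\prod_{i\in C}s_i$. From $m$ independent copies of $(X',Y')$, form $X$ by concatenation and $Y$ by multiplication. This is the empirical distribution of at most $(8D)^m$ points, and $Y$ is uniform.

Since $|X|$ is constant, $k(X,v)$ is proportional to $e^{\langle\omega,X\rangle}$ with $\omega=v/\sigma_x^2$. The quantity $\Lambda$ of Lemma 11 is then the product, over the $m$ blocks $\zeta$ of $\omega$, of
$$\Lambda_1(\zeta):=\frac{\big(\mathbb E_C\,b_C\prod_{i\in C}\sinh\zeta_i\big)^2}{\mathbb E_C\prod_{i\in C}\cosh2\zeta_i}.$$

**A good feature gives a good assignment.** Replacing $\zeta$ by $-\zeta$ if necessary, assume that the expectation in the numerator is nonnegative. Its positive terms come from equations satisfied by $\mathrm{sgn}(\zeta)$. Drop the other terms, and use the Cauchy-Schwarz inequality together with $\sinh^2t\le\frac12\cosh2t$. This shows that one of $\pm\mathrm{sgn}(\zeta)$ satisfies a fraction at least $8\Lambda_1(\zeta)$ of the equations.

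**A good assignment gives a good feature.** Suppose that $z$ satisfies a fraction $0.99$ of the equations. Take every block of $\omega$ equal to $3z$, with $\sigma_x^2=D^{-1/2}$ and $w=\sigma_y=1$. Then
$$8\Lambda_1\ge0.98^2(1-1/\cosh6)^3>0.9.$$
By (1), the depth is at most $L:=14m\sqrt D$. By Lemma 11 and $\Sigma(f,f)+\gamma\|f\|^2\le13\|f\|^2$, we have $\lambda_L^*\ge(0.9/8)^m/78$.

In this case any $R$-approximate solution has $\Lambda\ge\gamma\lambda_\gamma(\hat\theta)>(0.6/8)^m$. One of its blocks then yields an assignment satisfying more than a fraction $0.6$ of the equations. Checking the $2m$ assignments decides the problem of Lemma 15. A running time of $\exp(L^{2-c})\,\mathrm{poly}(n,d)=\exp(O(D^{1-c/2}))$ contradicts that lemma.

For the last claim, repeat all points equally often until $(\log n)^{1/2+c}\ge14m\sqrt D$. Polynomial time in $n$ is then $\exp(O(D^{1/(1+2c)}))$, which again contradicts Lemma 15. ∎

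## F Proof of Theorem 10

**The family.** Put
$$\Delta_0:=4\log(96R),\qquad b:=8\Delta_0/L,\qquad D:=\lceil\Delta_0/b^2\rceil,\qquad\Delta:=b^2D\ge\Delta_0.$$
For small $c$ and large $C$ we have $b\le1/10$. Hence $\Delta\le D/100$, $L/8\le bD\le L/8+1$, and $D\ge L^2/(64\Delta_0)$.

By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{\pm1\}^D$ of size at least $e^{D/32}$ whose distinct elements satisfy $\langle v,v'\rangle\le D/4$. Let $P_0$ be uniform on $\{\pm1\}^D\times\{\pm1\}$. For $v\in\mathcal C$, define
$$k_v(x):=\prod_i(1+bv_ix_i),\qquad\psi_v(x,y):=\eta\,y\,(k_v(x)-1),\qquad\eta:=\tfrac12e^{-bD}.$$
Since $|\psi_v|\le1/2$, the measure $P_v:=(1+\psi_v)P_0$ is a distribution. It has the same marginals as $P_0$. Let $K:=\mathbb Ek_v^2=(1+b^2)^D\in[e^{\Delta/2},e^\Delta]$. In $L^2(P_0)$ we have $\langle\psi_v,\psi_{v'}\rangle=\eta^2\big(\prod_i(1+b^2v_iv_i')-1\big)$, so
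$$\langle\psi_v,\psi_v\rangle\le\eta^2K,\qquad|\langle\psi_v,\psi_{v'}\rangle|\le\eta^2e^{\Delta/4}\quad(v\ne v').\tag{8}$$

**Each member has a good feature.** On the cube, $k_v$ is proportional to the Gaussian kernel at $v$ with $\sigma_x^{-2}=\mathrm{artanh}\,b\le2b$. Take $w=\sigma_y=1$. By (1), the depth is at most $4bD+2\le L$. By Lemma 11,
$$\frac{u(f)^2}{\|f\|^2}\ge\frac{\eta^2(K-1)^2}{6K}\ge\frac{\eta^2K}{24}=:\lambda=e^{-\Theta(L)}.$$
By (8), $\chi^2(P_v,P_0)\le24\lambda$. So even a test that knows $v$ needs $\Omega(1/\lambda)$ observations. Finally, $n\le R/\lambda$ and $e^{\Delta/4}\ge96R$ imply
$$1/n\ge4\eta^2e^{\Delta/4}.\tag{9}$$

**Query algorithms.** Answer each query $g$ with $P_0g$. We may normalize $g$ to have mean zero and variance one under $P_0$. Its variance under $P_v$ is then at least $1/2$. By (9), the answer is invalid for $P_v$ only if $\langle g,\psi_v\rangle^2>2\eta^2e^{\Delta/4}$. Let $\mathcal B$ be the set of such $v$. Bounding the norm of the Gram matrix by its largest absolute row sum, (8) gives
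$$2\eta^2e^{\Delta/4}|\mathcal B|\le\sum_{v\in\mathcal B}\langle g,\psi_v\rangle^2\le\eta^2\big(e^\Delta+|\mathcal B|e^{\Delta/4}\big).$$
Thus $|\mathcal B|\le e^\Delta$.

For an algorithm with $q$ queries and a uniform $v\in\mathcal C$, all answers are valid for $P_v$ except with probability $qe^\Delta/|\mathcal C|$. An error probability of at most $1/3$ under both hypotheses therefore requires $q\ge\frac13e^{D/32-D/100}$. Since $D\ge100\Delta_0$ and $D\ge L^2/(64\Delta_0)$, this is at least $\exp(cL^2/\log R)$ for small $c$.

**Fixed kernels.** Let $G$ be a symmetric kernel centred under $P_0$, with norm $\|G\|$ in $L^2(P_0\otimes P_0)$. Its U-statistic has null standard deviation at least $\sqrt2\|G\|/n$. Under $P_v$ its mean is $\langle G,\psi_v\otimes\psi_v\rangle$. By the Cauchy-Schwarz inequality, (8) and (9), the average of these means over $\mathcal C$ is at most
$$\|G\|\,\eta^2\big(e^{\Delta/2}+e^{2\Delta}/|\mathcal C|\big)^{1/2}\le2\eta^2e^{\Delta/4}\|G\|\le\frac{\|G\|}{2n}.\qquad∎$$

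## G Helper Lemma

**Lemma 11 (Binary response).** *Let $Y$ be uniform on $\{\pm1\}$, let $f=kl$ be a feature, and put $\Lambda:=(\mathbb E[Yk])^2/\mathbb Ek^2$. Then $|u(f)|\le|\mathbb E[Yk]|$ and $u(f)^2/\|f\|^2\le\Lambda$. If $w=\sigma_y=1$, then also $u(f)^2\ge(\mathbb E[Yk])^2/6$ and $u(f)^2/\|f\|^2\ge\Lambda/6$.*

*Proof.* On $\{\pm1\}$, write $l=l_0+l_1y$ with $|l_1|\le l_0\le1$. Then $u(f)=l_1\mathbb E[Yk]$, and
$$l_1^2\,\mathbb Ek^2\le\tfrac12Qf^2\le\|f\|^2\le\mathbb Ek^2.$$
If $w=\sigma_y=1$, then $l_1^2=(1-e^{-2})^2/4>1/6$. ∎

## H External Lemmas

**Lemma 12 (Hypercontractivity; Nelson, 1973).** *For independent standard Gaussian vectors $\xi,\xi'$ and $\rho\in[0,1]$, let $\mathrm O_\rho F(\xi):=\mathbb E_{\xi'}F(\rho\xi+\sqrt{1-\rho^2}\,\xi')$. For square-integrable $F$, we have $\mathbb E(\mathrm O_{1/\sqrt3}F)^4\le(\mathbb EF^2)^2$. Also, $\mathbb E(\mathrm O_\rho F)^2=\sum_i\rho^{2i}\,\mathbb EF_i^2$, where $F_i$ is the Hermite component of $F$ of degree $i$.*

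**Lemma 13 (A. A. Markov's inequality).** *A polynomial $\pi$ of degree at most $q$ satisfies $\max_I|\pi'|\le2q^2\max_I|\pi|/|I|$ on every compact interval $I$.*

**Lemma 14 (Barak et al., 2012).** *Under ETH, no polynomial-time algorithm approximates $\|\mathbf A\|_{2\to4}:=\max_{|w|=1}\|\mathbf Aw\|_4$ within any constant factor.*

**Lemma 15 (Håstad, 2001; Moshkovitz and Raz, 2010).** *Consider systems of at most $D$ equations $\prod_{i\in C}z_i=b_C$, with $|C|=3$, in variables $z\in\{\pm1\}^D$. Satisfiability of a 3-CNF formula of size $N$ reduces in polynomial time to deciding, for such a system with $D=N^{1+o(1)}$, whether a fraction at least $0.99$ or at most $0.6$ of the equations can be satisfied. Hence, under ETH, this problem cannot be solved in time $\exp(O(D^{1-c}))$ for any $c>0$.*
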